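# Optimal Swap Regret for Online Market Making with Limit Order Book: Quoting Is No Harder than Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker repeatedly posts a bid and an ask against adversarial market prices, and sees the trader's valuation only when no trade occurs. For i.i.d. valuations, Vischi, Stradi and Marchesi (2026) proved $\widetilde O(\sqrt T)$ regret against the best fixed pair of quotes. A fixed pair, however, cannot follow the price. We show that the problem separates into forecasting and quoting. Our polynomial-time algorithm earns, up to $\widetilde O(\sqrt T)$, as much as a dealer who knows the valuation distribution and quotes optimally on any given price forecast. It also has $\widetilde O(\sqrt T)$ swap regret, $\widetilde O(\sqrt{T\log N})$ contextual swap regret against $N$ signals, and $\widetilde O(\sqrt{ST})$ regret against $S$ switches, without knowing $S$. These rates are optimal up to logarithmic factors and require no regularity. They hold even for informed traders, whose valuations depend in an unknown way on an adversarial binary state. For i.i.d. valuations, they extend to any finite family of related securities, with quotes that are arbitrage-free in every round. Finally, two states are the limit: with three, swap regret is $\Omega(T^{4/7})$ even under full feedback and known distributions.

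## 1 Introduction

A market maker has two tasks. It must predict where the price is going, and it must learn how traders respond to its quotes. Each task interferes with the other. Predictions move the quotes, and the quotes determine what is observed about the traders.

Cesa-Bianchi et al. (2025) formulated market making as an online learning problem. They showed that regret $\Omega(T^{2/3})$ is unavoidable when only the direction of trade is observed. Maran and Restelli (2026) introduced limit order book (LOB) feedback, which also reveals the valuation of a trader who does not trade. Under this feedback, Vischi et al. (2026) obtained the optimal $\widetilde O(\sqrt T)$ regret for adversarial prices and i.i.d. valuations.

These results compare the learner with a fixed pair of quotes, which is a weak benchmark when prices move. Suppose that every valuation is $1/2$, and that the price is $1$ for half of the rounds and $0$ afterwards. No fixed pair makes a profit, whereas changing quotes once earns almost $T/2$. The LOB results also assume that valuations carry no information about the price, which excludes adverse selection. We therefore ask:

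> *(i) Under LOB feedback, can a learner compete at rate $\sqrt T$ with a dealer who knows the distribution of valuations and adapts to the price?*
>
> *(ii) Does this remain possible when traders are informed?*

The answer to the first question is yes, even if the dealer may also react to the learner's own quotes. The answer to the second is yes for information about a binary state, and no for three states.

### 1.1 Original Contributions

- **Separation of forecasting and quoting.** Our forecaster never sees the order book, and our quoting procedure treats the forecast as given. Together they attain optimal swap, contextual and switching regret, with high probability against an adaptive adversary (Theorem 4.4).
- **Informed traders.** The guarantee covers the binary-value model of Glosten and Milgrom (1985), with a fresh adversarial value in each round and an unknown signal structure. The swap regret bound holds for a continuum of prices and arbitrary distributions (Corollary 4.5).
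- **Arbitrage-free books.** For i.i.d. valuations, related securities, such as an option chain, can be quoted without arbitrage at the same regret per security (Corollary 4.6).
- **A boundary.** Three states force polynomially larger swap regret (Theorem 5.1).

**Table 1.** Regret under LOB feedback. A dash means that we know of no earlier stated bound.

| Environment | Benchmark | Vischi et al. (2026) | This work |
|---|---|---|---|
| (adv)+(stoc) | fixed pair | $\widetilde O(\sqrt T)$ | $\widetilde O(\sqrt T)$ |
| (adv)+(stoc), or two states | swap | – | $\widetilde\Theta(\sqrt T)$ |
| (adv)+(stoc), or two states | contextual swap, $N\ge2$ signals | – | $\widetilde\Theta(\sqrt{T\log N})$ |
| (adv)+(stoc), or two states | $S\ge1$ switches | – | $\widetilde\Theta(\sqrt{ST})$ |
| three states | swap | – | $\Omega(T^{4/7})$ |

### 1.2 Related Works

Vischi et al. (2026) is the closest work. We use its observation that one round reveals the utility of every price between the posted quotes. We also use the separability of bids and asks, which goes back to Cesa-Bianchi et al. (2025). Posting the widest quotes that survive elimination, with doubling updates, is due to Maran and Restelli (2026), who treat stochastic and mean-reverting prices. Maran, Restelli and Stradi (2026) add inventory constraints, again with a fixed pair as benchmark.

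Han, Zhou and Weissman (2020) obtain $\widetilde O(\sqrt T)$ regret in first-price auctions with censored feedback, by pooling observations across bids. There, the bidder knows its value in advance and all observed intervals share an endpoint. Neither property holds here.

Low swap regret (Blum and Mansour, 2007) protects a learner from strategic manipulation, whereas low external regret does not (Deng, Schneider and Sivan, 2019). For a binary state and a *known* utility, Hu and Wu (2024) obtain $\widetilde O(\sqrt T)$ swap regret through calibration. Lemma 3.2 adapts their argument, and the threshold decomposition of Kleinberg et al. (2023), to approximate responses and contextual comparators. Our forecaster is an instance of defensive forecasting (Vovk, Takemura and Shafer, 2005), with a guarantee of the kind given by Noarov et al. (2023). Estimating the utility first and then applying these tools gives only $\widetilde O(T^{2/3})$. Our contribution is to learn the utility from censored data without losing the $\sqrt T$ rate.

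## 2 Preliminaries

Let $T\ge2$. Quotes lie in a finite set of ticks $\mathcal G\subset[0,1]$ containing $0$ and $1$. Corollary 4.5 removes this restriction for swap regret. Let $\mathcal U=\{(b,a)\in\mathcal G^2:b\le a\}$. Given a valuation $V\in(0,1]$ and a market price $M\in[0,1]$, the pair $(b,a)$ earns
$$(M-b)\mathbf 1\{V\le b\}+(a-M)\mathbf 1\{V>a\}.$$

The environment has two unknown and arbitrary laws $\mathcal D_0,\mathcal D_1$ for $(V,M)$. There is also a nonempty finite set $\Pi$ of *signals*, such as price predictors. Their values may depend on the past and on any side information.

**Protocol 1.** In each round $t=1,\dots,T$:

1. The adversary, knowing the past, chooses a hidden $m_t\in[0,1]$ and public signal values $\pi_t\in\{0,1/T,\dots,1\}$, for $\pi\in\Pi$.
2. The learner posts $q_t=(B_t,A_t)\in\mathcal U$.
3. A state $Y_t\sim\mathrm{Bernoulli}(m_t)$ is drawn, and then $(V_t,M_t)\sim\mathcal D_{Y_t}$.
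4. The learner observes $Y_t$, $M_t$ and the direction of trade. It observes $V_t$ only if $B_t<V_t\le A_t$.

This protocol contains three models.

- **(adv)+(stoc).** In the model of Vischi et al., valuations are i.i.d. with c.d.f. $F$, and an adaptive adversary chooses the price. Call that price $m_t$. After seeing it, the learner draws $Y_t\sim\mathrm{Bernoulli}(m_t)$ itself and uses $Y_t$ as the price. Then $\mathcal D_y=F\otimes\delta_y$, and expected utilities are unchanged.
- **Informed traders.** The asset pays $M_t=Y_t$, and $V_t$ has an unknown law depending on $Y_t$.
- **Correlated i.i.d. pairs.** This is the case $m_t\equiv0$.

### 2.1 Performance Metric

Write $\mathbb E_m$ for expectation under $(1-m)\mathcal D_0+m\mathcal D_1$, and let $G_m(x)=\mathbb E_m[(M-x)\mathbf 1\{V\le x\}]$. The expected utility of a pair is $U((b,a);m)=U^B(b;m)+U^A(a;m)$, where
$$U^B(x;m)=G_m(x),\qquad U^A(x;m)=G_m(x)+x-\mathbb E_m[M].$$
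Suppose $b^*$ maximizes $U^B(\cdot;m)$ and $a^*$ maximizes $U^A(\cdot;m)$. Adding $G_m(b^*)\ge G_m(a^*)$ to $G_m(a^*)+a^*\ge G_m(b^*)+b^*$ gives
$$b^*\le a^*.\tag{1}$$
The two sides can therefore be optimized separately.

On either side, the utility of a tick is affine in $m$. We call its slope, which lies in $[-2,2]$, the *exposure* of the tick. A map from signal values to ticks is *monotone* if the exposure is nondecreasing in the signal. A *strategy* $\sigma$ consists of one signal and one monotone map for each side. We write $\sigma_t$ for its quotes at round $t$. The set $\Sigma$ of strategies includes:

- every fixed pair;
- for each $\pi\in\Pi$, the *Bayesian dealer*, who knows $\mathcal D_0,\mathcal D_1$ and maximizes $U(\cdot;\pi_t)$ with fixed tie-breaking;
- in (adv)+(stoc), every quoting policy whose bids and asks are supplied as signals, since the exposures are then $F(b)$ and $F(a)-1$.

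The *contextual swap regret* and the *switching regret* are
$$R^{\rm swap}_T=\max_{\psi:\mathcal U\to\Sigma}\ \sum_{t=1}^T\big[U(\psi(q_t)_t;m_t)-U(q_t;m_t)\big],$$
$$R_T(S)=\max_{\sigma^1,\dots,\sigma^T\in\Sigma}\ \sum_{t=1}^T\big[U(\sigma^t_t;m_t)-U(q_t;m_t)\big],$$
where the second maximum is over sequences that change at most $S$ times. Restricting the values of $\psi$ to fixed pairs gives ordinary swap regret. Requiring also that $\psi$ be constant gives the regret against a fixed pair. As in Vischi et al., utilities are averaged over the current trader.

Given $\delta\in(0,1)$, set
$$\ell=\log\frac{24|\Pi|(T+1)^9}{\delta},\qquad \iota=\log\frac{8T|\mathcal G|^2}{\delta},\qquad K=\big\lceil\sqrt{T/\ell}\,\big\rceil .$$
We assume $\ell\le T$, since otherwise our upper bounds are trivial.

## 3 Warm up: From Forecasts to Regret

### 3.1 Algorithm

The forecaster outputs $\mu_t\in[0,1]$ before each round. Divide $[0,1]$ into $K$ equal *cells*. Let $\mu^c$ be the midpoint of cell $c$, and let $c_t$ be the cell containing $\mu_t$.

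The visits to cell $c$ numbered $2^k,\dots,2^{k+1}-1$ form the *block* $(c,k)$. Round $t$ belongs to block $(c_t,k_t)$. There are at most $J=K(1+\log_2T)$ blocks.

A *box* is a set of rounds of the form
$$E=\{t:\ t\in I_1,\ \pi_t\in I_2,\ c_t\in I_3,\ k_t\in I_4\},$$
where $\pi\in\Pi$ and $I_1,\dots,I_4$ are intervals. There are at most $|\Pi|(T+1)^8$ boxes. Before forecasting, the learner knows the indicator $e^E_t(\mu)$ that round $t$ would belong to $E$ if $\mu_t=\mu$.

**Algorithm 1 (Forecaster).** For each box $E$ and each $\lambda\in\{\pm2^{-i}:1\le i\le\lceil\log_2T\rceil\}$, initialize $w(E,\lambda)=1$. In round $t$:

1. Define $h_t(\mu)=\sum_{E,\lambda}w(E,\lambda)\,\lambda\, e_t^E(\mu)\big/\sum_{E,\lambda}w(E,\lambda)$.
2. Starting from any $z_1\in[0,1]$, let $z_{j+1}$ be the projection of $z_j+h_t(z_j)/T$ onto $[0,1]$.
3. Draw $\mu_t$ uniformly from $z_1,\dots,z_{T^2}$.
4. After observing $Y_t$, multiply each $w(E,\lambda)$ by $1+\lambda e_t^E(\mu_t)(Y_t-\mu_t)$.

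### 3.2 Theoretical Results

**Lemma 3.1.** *With probability at least $1-\delta/2$, every box $E$ satisfies*
$$\Big|\sum_{t\in E}(m_t-\mu_t)\Big|\le5\sqrt{\ell|E|},\tag{2}$$
$$\sum_{t\in E}\mu_t\le3\sum_{t\in E}Y_t+4\ell,\qquad\sum_{t\in E}(1-\mu_t)\le3\sum_{t\in E}(1-Y_t)+4\ell.\tag{3}$$

A quote can be nearly optimal for the forecast and still have a very different exposure from the optimal one. If such quotes changed freely, the adversary could correlate the price with the errors in exposure. The next lemma shows that freezing the quotes within each block prevents this.

**Lemma 3.2 (Separation).** *Suppose that (2) holds and that the learner posts a single pair $q_g$ throughout each block $g$. Define*
$$\mathcal E=\sum_{g=(c,k)}|g|\,\Big(\max_{q\in\mathcal U}U(q;\mu^c)-U(q_g;\mu^c)\Big).$$
*Then*
$$R_T^{\rm swap}\le2\mathcal E+O\big(\sqrt{T\ell}\log^2T\big),\qquad R_T(S)\le2\mathcal E+O\big(\sqrt{T\ell}\,(\log^2T+\sqrt S)\big).$$
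*The same bounds hold for the regret on every prefix of the rounds.*

A learner who knows the distributions can make $\mathcal E=0$. It remains to make $\mathcal E$ small using only the order book.

## 4 Optimal Bounds for the Limit Order Book Case

Learning separately in each of about $\sqrt T$ cells would give a bound of order $T^{3/4}$. We must therefore pool observations across cells, although different cells may observe disjoint ranges of valuations.

### 4.1 Algorithm

Call $W_t=[B_t,A_t]\cap\mathcal G$ the *window* of round $t$. The feedback determines $\mathbf 1\{V_t\le x\}$ for every $x\in W_t$. Thus, for $x<x'$ in $W_t$, the learner can compute
$$\xi_t(x,x')=(M_t-x')\mathbf 1\{x<V_t\le x'\}-(x'-x)\mathbf 1\{V_t\le x\}.$$
In state $y$, its mean is $G_y(x')-G_y(x)$ and its absolute value is at most $1$. Its second moment is at most
$$\nu_y(x,x')=\mathbb P_y(x<V\le x')+x'-x.$$

Fix $y$ and ticks $x<x'$. Consider the $N$ past rounds in state $y$ whose windows contained both ticks. If $N\ge1$, let $\hat\xi$ be the average of $\xi_t(x,x')$ over these rounds, and let $\hat\nu$ be the empirical version of $\nu_y(x,x')$. Set
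$$r=2\sqrt{\hat\nu\iota/N}+5\iota/N.$$

For each state, maintain a complete directed graph on $\mathcal G$, with all arc lengths initially $1$. After every round, lower the length of $x\to x'$ to $\hat\xi+r$ if this is smaller. Likewise lower the length of $x'\to x$ to $-\hat\xi+r$. Let $D_y$ denote shortest-path distance in this graph.

**Algorithm 2 (Market maker).** Initialize $(B^c,A^c)=(0,1)$ for each cell $c$. In round $t$:

1. Obtain $\mu_t$ from Algorithm 1, set $c=c_t$, and post $(B^c,A^c)$.
2. Update the forecaster and the graph of state $Y_t$.
3. If the round completes a block, let $D=(1-\mu^c)D_0+\mu^cD_1$ and set
$$B^c\leftarrow\min\{x\in W_t:\ D(x',x)\ge0\ \text{ for all }x'\in W_t\},$$
$$A^c\leftarrow\max\{x\in W_t:\ D(x',x)+x-x'\ge0\ \text{ for all }x'\in W_t\}.$$

If this update is undefined or gives crossed quotes, the old pair is kept.

### 4.2 Theoretical Results

**Lemma 4.1.** *With probability at least $1-\delta/2$, all estimates satisfy*
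$$\big|\hat\xi-(G_y(x')-G_y(x))\big|\le r\le3\sqrt{\nu_y(x,x')\iota/N}+8\iota/N.$$

On this event there are no negative cycles, and $D_y(x,x')\ge G_y(x')-G_y(x)$ for all ticks. Hence
$$d_y(x,x')=D_y(x,x')+D_y(x',x)$$
is a pseudometric. It is at most $2$, it is at most $2r$ when $N\ge1$, and it never increases over time. Let $\omega_y(W)$ be the $d_y$-diameter of $W$. Let $\omega_t$ be the value of $\omega_{Y_t}(W_t)$ at the start of round $t$.

The main estimate is that uncertainty inside the posted windows is small in total, however those windows move.

**Lemma 4.2.** *On the event of Lemma 4.1, any sequence of quotes with at most $J$ distinct windows satisfies*
$$\sum_{t=1}^T\omega_t=O\big(\iota^2\sqrt T+\iota^3J\big).$$

The error of each block can be charged to the uncertainty in the preceding block of the same cell.

**Lemma 4.3.** *On the events of Lemmas 3.1 and 4.1, Algorithm 2 has $\mathcal E=O(\iota^4\sqrt T+\sqrt{T\ell}\log T)$.*

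**Theorem 4.4.** *Algorithm 2 runs in time polynomial in $T$, $|\mathcal G|$ and $|\Pi|$. For all $\mathcal D_0,\mathcal D_1$ and every adaptive adversary, with probability at least $1-\delta$,*
$$R_T^{\rm swap}=O\big(\sqrt{T\ell}\log^2T+\iota^4\sqrt T\big),$$
*and, simultaneously for all $S\ge0$,*
$$R_T(S)=O\big(\sqrt{ST\ell}+\sqrt{T\ell}\log^2T+\iota^4\sqrt T\big).$$
*The same bounds hold on every prefix of the rounds.*

In particular, let $\Pi$ consist of the output of any one forecasting method, rounded to multiples of $1/T$. The learner then matches the Bayesian dealer using that forecast, up to $\widetilde O(\sqrt T)$.

The rates are optimal up to logarithmic factors, by the standard lower bound for experts. Let $V\equiv1/2\in\mathcal G$, and let the adversarial prices be independent fair bits. Every learner has nonpositive expected utility. Split time into $d\le T$ nearly equal segments, and choose the better of $(0,1)$ and $(1/2,1)$ on each. This earns $\Omega(\sqrt{dT})$ in expectation, uses fewer than $d$ switches, and follows one of $2^d$ fixed signals.

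**Corollary 4.5 (Real prices).** *Suppose that the learner and the comparator may use all real pairs $0\le b\le a\le1$. A polynomial-time algorithm has ordinary swap regret $\sqrt T\,\mathrm{polylog}(T/\delta)$ with probability at least $1-\delta$, for all $\mathcal D_0,\mathcal D_1$.*

Now consider $n$ securities whose consistent price vectors form a known compact convex set $P\subseteq[0,1]^n$, such as the convex hull of their payoff vectors. A book is *arbitrage-free* if some $p\in P$ satisfies $b_i\le p_i\le a_i$ for all $i$. The adversary chooses price vectors in $P$. Valuation vectors are i.i.d. over time, with arbitrary dependence between coordinates. Trades and LOB feedback occur separately for each security.

**Corollary 4.6 (Arbitrage-free books).** *Given a projection oracle for $P$, a polynomial-time algorithm posts an arbitrage-free book in every round. With probability at least $1-\delta$, the quotes of each security satisfy the bounds of Theorem 4.4, with $\delta/n$ in place of $\delta$.*

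## 5 An Impossibility Result

Extend Protocol 1 to three states by letting $m_t$ be a probability vector over three laws.

**Theorem 5.1.** *There are three laws, all with the same marginal for $V$, with the following property. Let $\mathcal G$ consist of the multiples of $1/(4T)$. For every learner, even one that knows the laws and receives full feedback, some fixed sequence $m_1,\dots,m_T$ forces expected ordinary swap regret $\Omega(T^{4/7})$.*

A third state lets the adversary control the two sides separately. A trend on the ask side forces the learner to use many different pairs. Noise on the bid side then creates regret for each of them. The proof uses early stopping to lock in errors, an idea from calibration lower bounds (Qiao and Valiant, 2021). We do not know the exact rate for three or more states.

## Appendix

Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively.

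## A Warm up

### Proof of Lemma 3.1

We have $|h_t|\le1/2$. Since projection does not increase distances, every $m\in[0,1]$ satisfies
$$h_t(z_j)(m-z_j)\le\frac T2\big(|m-z_j|^2-|m-z_{j+1}|^2\big)+\frac1{8T}.$$
Averaging over $j\le T^2$ gives $\mathbb E[h_t(\mu_t)(m_t-\mu_t)]\le1/T$, conditionally on the past and on the adversary's current choices.

In round $t$, the total weight is multiplied by $1+h_t(\mu_t)(Y_t-\mu_t)$. It starts at most at $2|\Pi|(T+1)^9$, and its expectation grows by a factor of at most $e$ overall. By Markov's inequality, all final weights are at most $e^\ell$ with probability at least $1-\delta/4$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\lambda\sum_{t\in E}(Y_t-\mu_t)\le\lambda^2\sum_{t\in E}(Y_t-\mu_t)^2+\ell.\tag{4}$$
Both $Y_t+\mu_t$ and $(1-Y_t)+(1-\mu_t)$ are at least $(Y_t-\mu_t)^2$. Taking $\lambda=-1/2$ and $\lambda=1/2$ proves (3).

Each product $\prod_t(1+\lambda e_t^E(\mu_t)(m_t-Y_t))$ is a nonnegative martingale of mean one. The same argument shows that, with probability at least $1-\delta/4$,
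$$\lambda\sum_{t\in E}(m_t-Y_t)\le\lambda^2|E|+\ell$$
for all $E$ and $\lambda$. Adding (4) gives
$$\Big|\sum_{t\in E}(m_t-\mu_t)\Big|\le2|\lambda||E|+2\ell/|\lambda|.$$
If $|E|\ge4\ell$, choose $|\lambda|$ within a factor of two of $\sqrt{\ell/|E|}$ to obtain (2). Otherwise, the trivial bound $|E|$ suffices. ∎

### Proof of Lemma 3.2

By (1), the suboptimality of a pair is the sum of the suboptimalities of its two sides. We may therefore treat one side at a time. Write its utility as $u(x;m)=s(x)m-\kappa(x)$, where $s(x)$ is the exposure.

**Decomposition into thresholds.** Let $[s_-,s_+]\subseteq[-2,2]$ be the convex hull of the exposures. Let $\Psi$ be the greatest convex function on this interval with $\Psi(s(x))\le\kappa(x)$ for all $x$. It is piecewise linear, with nondecreasing derivative $\theta$. Set $\gamma(x)=\kappa(x)-\Psi(s(x))\ge0$ and $L(m)=s_-m-\Psi(s_-)$. With integrals taken over $[s_-,s_+]$,
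$$u(x;m)=L(m)-\gamma(x)+\int(m-\theta(z))\mathbf 1\{s(x)\ge z\}\,dz.\tag{5}$$
Passing to the convex envelope does not change the maximum of a linear objective. Hence
$$\max_xu(x;\mu)=\max_z\big(z\mu-\Psi(z)\big)=L(\mu)+\int(\mu-\theta(z))_+\,dz.$$
Call $z$ *wrong* for $(x,\mu)$ if $\mathbf 1\{s(x)\ge z\}\ne\mathbf 1\{\mu>\theta(z)\}$. Then
$$\max_{x'}u(x';\mu)-u(x;\mu)=\gamma(x)+\int_{\rm wrong}|\mu-\theta(z)|\,dz.\tag{6}$$

**One block.** Fix a block $g$ in cell $c$. Let $x$ be the posted tick, and let $\varepsilon_g$ be its suboptimality at $\mu^c$. Let $x_t$ be the tick chosen by an arbitrary strategy. Put $\Delta_c(z)=|\mu^c-\theta(z)|$.

For fixed $z$, the difference $\mathbf 1\{s(x_t)\ge z\}-\mathbf 1\{s(x)\ge z\}$ equals a constant $\eta\in\{-1,1\}$ on a set $E\subseteq g$, and vanishes on the rest of $g$. Because the strategy is monotone, $E$ is a box. Moreover, $\eta(\mu^c-\theta(z))$ equals $\Delta_c(z)$ if $z$ is wrong for $(x,\mu^c)$, and $-\Delta_c(z)$ otherwise. By (2) and $|\mu_t-\mu^c|\le1/K$,
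$$\begin{aligned}\sum_{t\in E}\eta(m_t-\theta(z))&\le5\sqrt{\ell|E|}+\frac{|E|}K-|E|\Delta_c(z)+2|g|\Delta_c(z)\mathbf 1\{z\text{ wrong}\}\\&\le\frac{25\ell}{4(\Delta_c(z)+1/K)}+\frac{2|g|}K+2|g|\Delta_c(z)\mathbf 1\{z\text{ wrong}\}.\end{aligned}$$
The second step uses $5\sqrt{\ell n}-nv\le25\ell/(4v)$. Integrating and applying (5) and (6) gives
$$\sum_{t\in g}\big[u(x_t;m_t)-u(x;m_t)\big]\le2|g|\varepsilon_g+\frac{8|g|}K+\int\frac{25\ell\,dz}{4(\Delta_c(z)+1/K)}.$$

**All blocks.** The midpoints are $1/K$ apart, so for every $z$,
$$\sum_c\frac1{\Delta_c(z)+1/K}\le2K(1+\log K).$$
Each cell has at most $1+\log_2T$ blocks. Summing over blocks and sides, the regret against *any assignment of strategies to blocks* is at most
$$2\mathcal E+O\big(T/K+\ell K\log^2T\big).\tag{7}$$
Quotes are constant on blocks, so every map $\psi$ induces such an assignment. This proves the bound on $R_T^{\rm swap}$.

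**Switching.** Let $x^c$ maximize $u(\cdot;\mu^c)$. Its exposure is nondecreasing in $c$. The regret against the sequence $x^{c_t}$ is covered by (7).

Now let a strategy play $x_t$ during a time interval $I$. For fixed $z$, put
$$\eta_t=\mathbf 1\{s(x_t)\ge z\}-\mathbf 1\{s(x^{c_t})\ge z\}.$$
Within $I$, this equals $1$ on one box, $-1$ on another, and zero elsewhere. By (6), $\gamma(x^c)=0$, and $\eta_t(\mu^{c_t}-\theta(z))\le0$ for almost every $z$. Thus (2) and (5) give
$$\sum_{t\in I}\big[u(x_t;m_t)-u(x^{c_t};m_t)\big]\le4\big(10\sqrt{\ell|I|}+|I|/K\big).$$
Sum over at most $S+1$ intervals, apply Cauchy–Schwarz, and add (7).

The intersection of a box with a prefix is again a box, so the whole argument applies to prefixes. ∎

## B Optimal Bounds for LOB

### Proof of Lemma 4.1

Fix $y,x,x'$. Whether a round contributes to this estimate is determined before $(V_t,M_t)$ is drawn. The successive contributing pairs are therefore an initial segment of an i.i.d. sequence from $\mathcal D_y$.

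Write $\nu=\nu_y(x,x')$. Bernstein's inequality and a union bound over $y,x,x'$ and $N\le T$ give, with probability at least $1-\delta/2$,
$$\big|\hat\xi-(G_y(x')-G_y(x))\big|\le\sqrt{\frac{2\nu\iota}N}+\frac{4\iota}{3N},$$
$$|\hat\nu-\nu|\le\sqrt{\frac{2\nu\iota}N}+\frac{2\iota}{3N}\le\frac\nu2+\frac{2\iota}N.$$
Hence $\nu\le2\hat\nu+4\iota/N$, which yields the first claimed inequality. Also $\hat\nu\le2\nu+2\iota/N$, which yields the second. ∎

### Proof of Lemma 4.2

Fix $y$ and consider only rounds in state $y$. Let $\rho(x)=x+\mathbb P_y(V\le x)\in[0,2]$. Define the *mass* of an interval $I=[x,x']$ as $\nu(I)=\rho(x')-\rho(x)$.

Let $n_t$ count the earlier rounds with the same window as round $t$. At most $J$ rounds have $n_t=0$, and each contributes at most $2$. Over the remaining rounds,
$$\sum_t1/n_t\le J(1+\log T).\tag{8}$$
Assume from now on that $n_t\ge1$. If the window has mass at most $1/T$, Lemma 4.1 gives
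$$\omega_t\le6\sqrt{\iota/(Tn_t)}+16\iota/n_t\le22\iota/n_t.$$

**Classes of windows.** For every other window $[B,A]$, choose the integer $k$ with $2^{-k}<\rho(A)-\rho(B)\le2^{1-k}$. Then choose the least integer $j$ with $\rho(B)<j2^{-k}\le\rho(A)$. Call $(k,j)$ its class. We have $0\le k\le1+\log_2T$ and $1\le j\le2^{k+1}$.

All windows of class $(k,j)$ contain the smallest tick $z$ with $\rho(z)\ge j2^{-k}$. Their union has mass at most $2^{2-k}$. The masses of these unions, summed over all classes, therefore total $O(\log T)$.

**One round.** Let $e$ range over the intervals between consecutive ticks of $W_t$. Let $C_t(e)$ count the earlier rounds of the same class whose windows contained $e$. Then $C_t(e)\ge n_t$, and $C_t(e)$ is nonincreasing as $e$ moves away from $z$. Define
$$Q_t=\sum_e\frac{\nu(e)}{C_t(e)}.$$

Given $x\in W_t$, split the interval between $z$ and $x$ into at most $1+\log_2T$ pieces on which $\lfloor\log_2C_t(e)\rfloor$ is constant. Any window of the class containing the outermost interval of a piece $I$ contains all of $I$, because it also contains $z$. The estimate for the endpoints of $I$ thus uses at least $n_t$ samples, and at least $C_t(e)/2$ samples for every $e\subseteq I$. By Lemma 4.1, those endpoints are at $d_y$-distance at most
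$$6\sqrt{2\iota\sum_{e\subseteq I}\frac{\nu(e)}{C_t(e)}}+\frac{16\iota}{n_t}.$$
The triangle inequality and Cauchy–Schwarz now give
$$\omega_t\le2\max_{x\in W_t}d_y(z,x)=O\big(\iota\sqrt{Q_t}+\iota^2/n_t\big).$$

**Summation.** Within a class, the counter of $e$ increases whenever $e$ is covered. Its total contribution to $\sum_tQ_t$ is thus at most $\nu(e)(1+\log T)$. Summing over classes gives $\sum_tQ_t=O(\log^2T)$. Cauchy–Schwarz and (8) complete the bound for state $y$. Add the two states. ∎

### Proof of Lemma 4.3

Fix a cell $c$. Let $b^*\le a^*$ be optimal for $\mu^c$, and write $G=G_{\mu^c}$. We show by induction that the window of the cell contains both ticks. This holds initially.

Consider an update from a window $W$. For all $x'\in W$, we have $D(x',b^*)\ge G(b^*)-G(x')\ge0$. Thus $b^*$ passes the bid test, and the new bid satisfies $B^c\le b^*$. Similarly $a^*$ passes the ask test, so $A^c\ge a^*$. This proves the induction step.

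Since the new bid passes its test, $D(b^*,B^c)\ge0$. Therefore
$$G(b^*)-G(B^c)\le D(B^c,b^*)+D(b^*,B^c)\le(1-\mu^c)\omega_0(W)+\mu^c\omega_1(W).\tag{9}$$
The same argument, applied to $G(x)+x$, gives the same bound for the new ask.

Suppose this update ends the block $g=(c,k)$, and let $n^y$ count the rounds of $g$ in state $y$. By (3),
$$|g|\mu^c\le3n^1+4\ell+|g|/K,\qquad|g|(1-\mu^c)\le3n^0+4\ell+|g|/K.$$
The next block has at most $2|g|$ rounds. Diameters are at most $2$ and never increase. By (9), each side of the next block contributes to $\mathcal E$ at most
$$2\sum_{y\in\{0,1\}}\big(3n^y+4\ell+|g|/K\big)\omega_y(W)\le6\sum_{t\in g}\omega_t+32\ell+8|g|/K.$$
The first block of each cell has one round. Hence
$$\mathcal E=O\Big(\sum_t\omega_t+\ell J+T/K\Big).$$
There is one window per block, so Lemma 4.2 applies. Substituting $J=O(\sqrt{T/\ell}\log T)$ finishes the proof. ∎

### Proof of Theorem 4.4

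The events of Lemmas 3.1 and 4.1 hold together with probability at least $1-\delta$. Insert Lemma 4.3 into Lemma 3.2. Each round uses polynomially many weights, $T^2$ projection steps, and shortest-path computations on $\mathcal G$. ∎

### Proof of Corollary 4.5

In each round, explore independently with probability $T^{-1/2}$ by posting $(0,1)$. This reveals $V_t$, which we store as a sample of state $Y_t$. On the other rounds, run Algorithm 2 with one constant signal. Restart it whenever the number of stored samples of either state reaches a power of two. Each run uses as ticks the multiples of $1/T$ and the samples stored at its start.

There are $O(\log T)$ runs, each with at most $2T+1$ ticks. Apply the prefix guarantee of Theorem 4.4 to each run, with a union bound. Their total swap regret against their own ticks is $\sqrt T\,\mathrm{polylog}(T/\delta)$. Exploration costs $O(\sqrt T+\log(1/\delta))$ with high probability.

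It remains to bound the loss from rounding the comparator down to ticks. The ε-net theorem (Haussler and Welzl, 1987) states that, with probability at least $1-\delta'$, every interval missed by $N$ i.i.d. samples has probability $O(\log((N+2)/\delta')/(N+1))$.

Let $N_{y,t}$ count the samples of state $y$ stored before round $t$. At least the first half of them are current ticks. By a union bound over sample sizes, each open interval between consecutive ticks has state-$y$ probability $O(\log(T/\delta)/(N_{y,t}+1))$. The formula for $\xi_t$ then bounds the rounding loss in round $t$ by $O(v_t\log(T/\delta)+1/T)$, where
$$v_t=\frac{1-m_t}{N_{0,t}+1}+\frac{m_t}{N_{1,t}+1}.$$

Set $X_t=\mathbf 1\{t\text{ explores}\}/(N_{Y_t,t}+1)$. Its conditional mean is $v_t/\sqrt T$, and $\sum_tX_t\le2(1+\log T)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\exp\sum_{s\le t}\Big(\frac{v_s}{2\sqrt T}-X_s\Big)$$
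is a supermartingale. Markov's inequality gives $\sum_tv_t=O(\sqrt T\log(T/\delta))$ with probability at least $1-\delta$. Rescaling $\delta$ across the events proves the claim. ∎

### Proof of Corollary 4.6

Let $m_t\in P$ be the price vector. After observing it, draw $Y_{t,i}\sim\mathrm{Bernoulli}(m_{t,i})$ for each security $i$.

Run one forecaster with outputs $\mu_t\in P$. The cells, blocks and boxes of security $i$ are defined from the coordinate $\mu_{t,i}$. Keep a weight for each triple $(i,E,\lambda)$. Coordinate $i$ of $h_t$ is the sum of the terms belonging to security $i$, divided by the total weight of all securities. Thus $\|h_t\|_2\le1/2$.

Use $nT^2$ projection steps onto $P$, whose diameter is at most $\sqrt n$. The calculation in Lemma 3.1 gives $\mathbb E\langle h_t(\mu_t),m_t-\mu_t\rangle\le1/T$. The total weight is multiplied by $1+\langle h_t(\mu_t),Y_t-\mu_t\rangle$ in each round. Hence (2) and (3) hold for all securities together, with $\delta/n$ in the definition of $\ell$.

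Run the quoting steps of Algorithm 2 for each security, with two changes:

- Replace $\mu^c$ by the left endpoint $\mu^-$ of the cell in the bid test, and by its right endpoint $\mu^+$ in the ask test.
- Reject any update after which $[B^c,A^c]$ would fail to contain the cell.

The second change ensures $B_{t,i}\le\mu_{t,i}\le A_{t,i}$ in every round. The book is therefore always arbitrage-free.

Bid $0$ earns zero, and bids above $\mu^-$ earn at most zero at price $\mu^-$. The smallest optimal bid $b^*$ for $\mu^-$ thus satisfies $b^*\le\mu^-$. Likewise, the largest optimal ask $a^*$ for $\mu^+$ satisfies $a^*\ge\mu^+$. On the event of Lemma 4.1, the induction in Lemma 4.3 keeps $b^*$ and $a^*$ in the window, so no update is rejected.

The remaining arguments treat the two sides separately. They require only that the representatives of the cells be $1/K$ apart and within $1/K$ of the forecasts. They therefore apply unchanged, and a union bound over securities completes the proof. ∎

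## C Proof of the Impossibility Result

**The three laws.** In every state, $V=1/4$ with probability $1/2$, and otherwise $V$ is uniform on $(1/2,1]$. The price is $1/4+\alpha$ in the first case and $\beta$ in the second. The three states have
$$(\alpha,\beta)=(-1/4,0),\qquad(1/4,0),\qquad(0,1).$$
Mixtures of these states realize every mean pair with $|\alpha|\le1/8$ and $0\le\beta\le1/2$.

Let $\zeta_1,\dots,\zeta_T$ be independent uniform signs. For $\tau\in\{1,\dots,T\}$, environment $\tau$ uses the means
$$\alpha_t=\frac{\zeta_t}8,\qquad\beta_t=\frac t{2T}\mathbf 1\{t\le\tau\}.$$
Let $R-1$ be the learner's largest expected swap regret over these environments. We show that $R=\Omega(T^{4/7})$. Fixing the signs by averaging then proves the theorem.

**Two sources of regret.** A bid below $1/4$ earns zero. A bid of at least $1/4$ earns at most $\alpha_t/2$, with equality at $1/4$.

For a pair $q=(b,a)$, put $f_q=(2a-1)_+$. If $a\ge1/2$, the ask earns
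$$(a-\beta_t)(1-a)=\frac{(1-\beta_t)^2-(f_q-\beta_t)^2}4.$$
An ask below $1/2$ earns no more than the ask $1/2$, so the right-hand side is an upper bound in that case too.

Let $\mathcal T_q$ be the set of rounds in which $q$ is posted, and let $n_q=|\mathcal T_q|$. Let $\bar\beta_q$ be the average of $\beta_t$ over $\mathcal T_q$, and let $Z_q=\sum_{t\in\mathcal T_q}\zeta_t$. Replace the bid of $q$ by the better of $0$ and $1/4$, and its ask by the tick nearest to $(1+\bar\beta_q)/2$. Rounding costs at most $1$ in total. In every environment, therefore,
$$R\ge\mathbb E\sum_q\Big[\frac{n_q(f_q-\bar\beta_q)^2}4+\frac{(\pm Z_q)_+}{16}\Big],\tag{10}$$
where the sign depends only on $q$.

**No pair can be used too often.** From now on, all variables refer to environment $T$. Define
$$e_q(\tau)=\frac{\Big(\sum_{t\in\mathcal T_q,\,t\le\tau}(f_q-\beta_t)\Big)_+^2}{|\mathcal T_q\cap[1,\tau]|},$$
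with $0/0=0$. Environments $\tau$ and $T$ can be coupled to agree through round $\tau$. In environment $\tau$, each later term $f_q-\beta_t$ equals $f_q$, which is at least every earlier term. A positive average therefore cannot decrease, while the number of terms can only grow. Applying (10) in environment $\tau$ gives $\mathbb E\sum_qe_q(\tau)\le4R$. Consequently,
$$\mathbb E\sum_q\Gamma_q\le8R,\qquad\text{where}\quad\Gamma_q=n_q(f_q-\bar\beta_q)^2+\frac1T\sum_{\tau=1}^Te_q(\tau).\tag{11}$$

We claim that $\Gamma_q=\Omega(n^4/T^3)$ whenever $n=n_q\ge128$. Put $s=2Tf_q$, so that $f_q-\beta_t=(s-t)/(2T)$. Let
$$L_+=\sum_{t\in\mathcal T_q}(s-t)_+,\qquad L_-=\sum_{t\in\mathcal T_q}(t-s)_+.$$
The rounds are distinct integers, so $L_++L_-\ge n^2/8$. There are two cases.

- If $s>T$ or $L_+\le n^2/32$, then $|L_+-L_-|\ge n^2/16$. The first term of $\Gamma_q$ equals $(L_+-L_-)^2/(4T^2n)$, which is $\Omega(n^3/T^2)$. This suffices because $n\le T$.
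- Otherwise, every integer $\tau\in[s-n/64,s]$ satisfies
$$\sum_{t\in\mathcal T_q,\,t\le\tau}(s-t)\ge L_+-n^2/64\ge n^2/64.$$
There are at least $n/128$ such integers. They lie in $[1,T]$, because the sum is positive and $s\le T$. Each has $e_q(\tau)=\Omega(n^3/T^2)$, which again proves the claim.

Let $H=\lceil C(RT^2)^{1/3}\rceil$ for a sufficiently large absolute constant $C\ge128$. The claim and (11) give
$$\mathbb E\sum_{q:\,n_q>H}n_q\le\frac1{H^3}\,\mathbb E\sum_{q:\,n_q>H}n_q^4\le\frac T2.$$
Hence $\mathbb E\sum_q\min\{n_q,H\}\ge T/2$.

**Using many pairs is costly.** The sign $\zeta_t$ is independent of $q_t$ and the past, so $Z_q$ is the final value of a mean-zero martingale. Let $Z'_q$ be its value when stopped after $H$ uses of $q$, and put $n'_q=\min\{n_q,H\}$. Then $\mathbb E[(Z'_q)^2]=\mathbb E[n'_q]$.

Burkholder's inequality bounds the fourth moment of a martingale by an absolute constant times the second moment of its quadratic variation. Thus $\mathbb E[(Z'_q)^4]=O(H\,\mathbb E[n'_q])$. By optional stopping and Hölder's inequality, every $q$ used with positive probability satisfies
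$$2\,\mathbb E[(\pm Z_q)_+]=\mathbb E|Z_q|\ge\mathbb E|Z'_q|\ge\frac{\big(\mathbb E[(Z'_q)^2]\big)^{3/2}}{\big(\mathbb E[(Z'_q)^4]\big)^{1/2}}=\Omega\Big(\frac{\mathbb E[n'_q]}{\sqrt H}\Big).$$
Summing over $q$ in (10) yields
$$R=\Omega\big(T/\sqrt H\big)=\Omega\big(T^{2/3}R^{-1/6}\big).$$
Therefore $R=\Omega(T^{4/7})$. ∎
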